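\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Polynomial cliques in random geometric graphs of high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Random geometric graphs are the standard null model for the proximity structure of a dataset, and their cliques are the clusters that arise by chance.
On a sphere of high dimension, at edge density $1/2$, the largest clique among $N$ points has logarithmic size, as in an Erd\H{o}s--R\'enyi graph.
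We show that the cube behaves very differently.
For the Euclidean distance and edge density $1/2$, its clique number is $(c+o(1))N^{4/9}(\log N)^{1/18}$ in every dimension $d\gg\log^5N$.
More generally, for i.i.d.\ bounded coordinates, any $\ell_p$ distance with $0<p<\infty$, any radius and any $d\gg\log N$, we determine the clique and chromatic numbers up to a factor $N^{o(1)}$.
The same formulas hold for the Euclidean distance and correlated coordinates under a Poincar\'e inequality, once an effective dimension is much larger than $\log^6N$.
For isotropic log-concave distributions with $d\geq\log^7N$ and edge density $1/2$, we deduce that the largest possible clique exponent is $8/9$.
Finally, for $d$ proportional to $\log N$, bounded log-concave i.i.d.\ coordinates and $p\geq1$, we obtain the clique exponent from a one-dimensional convex variational problem.
\end{abstract}

\section{Introduction}

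A random geometric graph (RGG) joins two of $N$ random points of $\R^d$ when their distance is at most $r$.
It is what a clustering or manifold learning algorithm sees when its input has no structure.
A clique is a group of points of diameter at most $r$, so the clique number $\omega$ tells us how large a tight cluster can be by chance alone.
In fixed dimension, $\omega$ and the chromatic number $\chi$ are well understood \cite{Penrose,MM}; at constant edge density both are linear in $N$.

In growing dimension, most rigorous work concerns homogeneous spaces.
On the sphere, at constant edge density, $\omega$ is nearly linear for $d\ll\log N$, and it falls to the logarithmic Erd\H{o}s--R\'enyi value already in polylogarithmic dimension \cite{DGLU,ABL}.
The probability of a large clique on the sphere is studied in \cite{DLW}, and cliques on the torus with prescribed vertex weights in \cite{FGKS}.
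When $d$ is a large enough power of $N$, RGGs on the sphere and on the torus cannot be distinguished from Erd\H{o}s--R\'enyi graphs at all \cite{BDER,LMSY,BGPS,DMSWX}.

Distributions with independent coordinates are usually not homogeneous.
Dall and Christensen \cite{DC} examined clustering in high dimension, and Erba, Ariosto, Gherardi and Rotondo \cite{EAGR} computed the probability $\rho_M$ that $M$ points form a clique, for $M$ fixed and $d\to\infty$.
They found a Gaussian integral that differs from the Erd\H{o}s--R\'enyi value, and concluded that these graphs are a null model in their own right.
They left open how the error depends on $M$, and what happens for correlated coordinates.
A limit at fixed $M$ does not determine any global observable, such as $\omega$ or $\chi$.

Here we determine these observables when $N$ and $d$ grow together.
The deviation found in \cite{EAGR}, a bounded factor for each fixed $M$, turns into a power of $N$.
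It is caused by the points closest to the centre of the distribution, which are known as hubs in machine learning \cite{RNI}.
That vertex inhomogeneity can create polynomial cliques is known for graphon models \cite{McKinley}, whose edges are independent given the vertex weights.
The difficulty in our setting is that the edges are dependent, and that the cliques may contain far more points than there are dimensions.

Our results are as follows.
\begin{itemize}
\item[(i)] The Gaussian law for distances survives conditioning on arbitrary sets of very small measure (Theorem~\ref{thm:clt}).
\item[(ii)] At every radius, $\omega$ and $\chi$ are determined up to a factor $N^{o(1)}$ by the law of one real random variable (Theorem~\ref{thm:exp}). This holds for bounded i.i.d.\ coordinates when $d\gg\log N$. It also holds for the Euclidean distance under a Poincar\'e inequality, when the effective dimension is $\gg\log^6N$. For instance, the Euclidean RGG on the cube with constant average degree has $\chi=N^{2/9+o(1)}$ and $\omega=N^{o(1)}$.
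\item[(iii)] For the Euclidean distance, edge density bounded away from $1$ and $d\geq\log^7N$, every isotropic log-concave distribution has $\omega\leq N^{8/9+o(1)}$. The exponent is attained (Theorem~\ref{thm:89}).
\item[(iv)] For bounded i.i.d.\ coordinates and $d\gg\log^5N$, at the densities where (ii) gives a positive clique exponent as in Corollary~\ref{cor:exp}, $\omega$ satisfies a law of large numbers (Theorem~\ref{thm:lln}).
\item[(v)] For $d$ proportional to $\log N$, bounded log-concave i.i.d.\ coordinates and $p\geq1$, we find the exact clique exponent (Theorem~\ref{thm:log}).
\end{itemize}

Section~\ref{sec:def} defines the ensembles and Section~\ref{sec:clt} proves (i).
Section~\ref{sec:exp} contains (ii) and (iii), while Sections~\ref{sec:lln} and~\ref{sec:log} contain (iv) and (v).
Two estimates for correlated coordinates are proved in the appendices.

\section{\emph{Product} and \emph{correlated} random geometric graphs}
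\label{sec:def}

\textbf{Note on conventions:} $a\ll b$ means $a/b\to0$, and w.h.p.\ means with probability tending to one.
For random quantities, $o(1)$ denotes a term tending to zero in probability.
The letters $c,C$ denote positive constants, which may depend on the fixed parameters of the model.
All sets are Borel, and $\nu_A$ is the measure $\nu$ conditioned on $A$.
We write $Q(u)$ for the probability that a standard Gaussian exceeds $u$, and use the bounds $u\leq-(\log Q)'(u)\leq u_++1$.

\medskip
The nodes $x_1,\dots,x_N$ are independent samples from a probability measure $\nu$ on $\R^d$.
Two nodes are linked when $\|x_i-x_j\|_p\leq r$, so all our graphs are \emph{hard} in the terminology of \cite{EAGR}.
Both $d$ and $r$ may depend on $N$.
The probability that $M$ given nodes form a clique is $\rho_M$; in particular $\rho_2$ is the edge density.

In the \emph{product ensemble}, $p\in(0,\infty)$ is fixed and $\nu=\tau^{\otimes d}$, where $\tau$ is a fixed compactly supported law on $\R$ other than a point mass.
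Decompose
\begin{equation}
|x-y|^p=\mu+f(x)+f(y)+K(x,y),
\end{equation}
where $\mu=\iint|x-y|^p\,d\tau\,d\tau$ and $f(x)=\int|x-y|^p\,d\tau(y)-\mu$.
The kernel $K$ is bounded on the support of $\tau\otimes\tau$ and has zero mean in each variable.
Put $\beta=\int f^2d\tau$ and $\sigma^2=\iint K^2d\tau\,d\tau$; in the notation of \cite{EAGR}, $\sigma^2=\alpha-2\beta$.
We have $\sigma>0$. Otherwise $K$ vanishes on the support by continuity, and setting $x=y$ shows that all distances vanish.
Define
\begin{equation}
Z(x,y)=\frac{1}{\sigma\sqrt d}\sum_{k=1}^dK(x^k,y^k),\qquad
W(x)=\frac{1}{\sigma\sqrt d}\Big(r^p-d\mu-2\sum_{k=1}^df(x^k)\Big).
\end{equation}

In the \emph{correlated ensemble}, $p=2$ and $\nu$ is any centred measure, with covariance $\Sigma$, that satisfies a Poincar\'e inequality: $\Var_\nu g\leq C_P\int|\nabla g|^2d\nu$ for smooth $g$.
Its \emph{effective dimension} is $D=\tr(\Sigma^2)/C_P^2$.
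Gaussian measures have $C_P=\|\Sigma\|_{\rm op}$.
Isotropic (that is, $\Sigma=I$) log-concave measures, which include uniform measures on isotropic convex bodies, have $C_P\leq C\log d$ \cite{Klartag}.
Define
\begin{equation}
Z(x,y)=-\frac{\langle x,y\rangle}{\sqrt{\tr\Sigma^2}},\qquad W(x)=\frac{r^2/2-|x|^2}{\sqrt{\tr\Sigma^2}}.
\end{equation}

In both ensembles $Z$ is symmetric, has zero mean in each variable and has unit variance. Moreover
\begin{equation}\label{eq:edge}
x\text{ and }y\text{ are linked}\iff Z(x,y)\leq\tfrac12\big(W(x)+W(y)\big).
\end{equation}
We call $W(x)$ the \emph{centrality} of $x$.
The limit computed in \cite{EAGR} amounts to replacing all the $W(x_i)$ and $Z(x_i,x_j)$ by independent Gaussians.

\section{A central limit theorem for distances on small sets}
\label{sec:clt}

The nodes of a large clique could lie in any small region of space, so we need the law of $Z$ on all such regions.
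On the sphere, an estimate of this kind for the intersection of a set with a random cap was proved in \cite{LMSY}.
The argument below needs no rotational symmetry.

\begin{theorem}\label{thm:clt}
Let $L\to\infty$. Consider the product ensemble with $d\gg L$, or the correlated ensemble with $D\gg L^6$.
There is $\varepsilon=o(L)$ such that the following holds for either sign, every $u\in[0,\sqrt L]$ and all sets $A,B$ of measure at least $e^{-L}$.
\begin{enumerate}
\item[(a)] For all $y$ outside an \emph{exceptional set} of measure at most $e^{-2L}$, which depends on $A$, $u$ and the sign,
\[
e^{-\varepsilon}Q(u)\leq\nu_A\{x:\pm Z(x,y)>u\}\leq e^{\varepsilon}Q(u).
\]
\item[(b)] $e^{-\varepsilon}Q(u)\leq(\nu_A\otimes\nu_B)\{\pm Z>u\}\leq e^{\varepsilon}Q(u)$.
\end{enumerate}
In the product ensemble with $d\gg L^5$, one can take $\varepsilon=o(1)$.
\end{theorem}

We use a classical result of Cram\'er and of Rudzkis, Saulis and Statulevi\v{c}ius; see \cite[Theorems 2.1, 2.3 and 2.4]{DJS}.

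\begin{lemma}\label{lem:cum}
Let $\gamma\in\{0,1\}$. Let $\xi$ have mean $0$, variance $1$ and cumulants $|\kappa_j|\leq(j!)^{1+\gamma}\Delta^{-(j-2)}$ for $j\geq3$.
Put $\Delta_*=\Delta^{1/(1+2\gamma)}$. If $\Delta_*\geq C$ and $|u|\leq c\Delta_*$, then
\[
\big|\log\big(\Pr(\xi>u)/Q(u)\big)\big|\leq C(1+|u|^3)/\Delta_*.
\]
\end{lemma}

For a standardized sum of $d$ independent, uniformly bounded variables with total variance of order $d$, the lemma applies with $\gamma=0$ and $\Delta=c\sqrt d$.

\begin{lemma}\label{lem:two}
Under the hypotheses of Theorem~\ref{thm:clt} there are $\eta,\varepsilon_0>0$ with $\eta\sqrt L+\varepsilon_0=o(L)$ and the following properties.
\begin{enumerate}
\item[(a)] Call $y,y'$ \emph{close} if $\nu\{x:|Z(x,y)-Z(x,y')|>\eta\}\leq e^{-5L}$. If $B$ and $B'$ have measure at least $e^{-4L}$, then some $y\in B$ is close to some $y'\in B'$.
\item[(b)] There is a set $\mathcal G$ with $\nu(\mathcal G)\geq1/2$ such that $\big|\log\big(\nu\{\pm Z(\cdot,y)>u\}/Q(u)\big)\big|\leq\varepsilon_0$ for all $y\in\mathcal G$ and $|u|\leq2\sqrt L$.
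\end{enumerate}
In the product ensemble with $d\gg L^5$, we have $\eta\sqrt L+\varepsilon_0=o(1)$.
\end{lemma}

\begin{proof}
We treat the product ensemble here and the correlated one in Appendix~\ref{app:cum}. Let $X\sim\nu$.

By the bounded differences inequality \cite{Ledoux}, $B$ and $B'$ contain points $y,y'$ that differ in at most $C\sqrt{dL}$ coordinates.
Then $Z(X,y)-Z(X,y')$ is a sum of that many independent centred terms, each bounded by $C/\sqrt d$.
Hoeffding's inequality gives (a) with $\eta=CL^{3/4}d^{-1/4}$.

As a function of $y\sim\nu$, the variance of $Z(X,y)$ is an average of $d$ bounded i.i.d.\ terms of mean $1$.
It is therefore $1+O(d^{-1/2})$ on a set $\mathcal G$ of measure at least $1/2$.
For $y\in\mathcal G$, Lemma~\ref{lem:cum} gives (b) with $\varepsilon_0=CL^{3/2}d^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We take the plus sign; the other case is identical.
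Write $a\approx a'$ if $|\log(a/a')|\leq C(\varepsilon_0+\eta\sqrt L+e^{-L/4})$.
For $|u|\leq1.1\sqrt L$ we have $Q(u\pm\eta)\approx Q(u)$.
Any quantity $\approx Q(u)$ exceeds $e^{-L}$, so additive errors $O(e^{-3L})$ can be ignored.

Fix such a $u$. If $y$ is close to a point of $\mathcal G$, then
\[
e^{-\varepsilon_0}Q(u+\eta)-e^{-5L}\leq\nu\{Z(\cdot,y)>u\}\leq e^{\varepsilon_0}Q(u-\eta)+e^{-5L}.
\]
By Lemma~\ref{lem:two}(a), the points violating these inequalities form a set of $\nu$-measure less than $e^{-4L}$, hence of $\nu_A$-measure less than $e^{-3L}$.
Put $F_y(u)=\nu_A\{Z(\cdot,y)>u\}$. Since $Z$ is symmetric,
\begin{equation}\label{eq:mean}
\bar F(u):=\int F_y(u)\,d\nu(y)=\int\nu\{Z(\cdot,x)>u\}\,d\nu_A(x)\approx Q(u).
\end{equation}

Now let $0\leq u\leq\sqrt L$. If $y$ and $y'$ are close, then
\[
F_{y'}(u+\eta)-e^{-4L}\leq F_y(u)\leq F_{y'}(u-\eta)+e^{-4L}.
\]
By Markov's inequality, applied to $F$ and to $1-F$, each of the sets
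\[
\{y':F_{y'}(u-\eta)\leq\bar F(u-\eta)+e^{-3L}\},\qquad\{y':F_{y'}(u+\eta)\geq\bar F(u+\eta)-e^{-3L}\}
\]
has measure at least $e^{-3L}/2$. Two more applications of Lemma~\ref{lem:two}(a) show that
\[
\bar F(u+\eta)-2e^{-3L}\leq F_y(u)\leq\bar F(u-\eta)+2e^{-3L}
\]
outside a set of measure $2e^{-4L}$. Together with \eqref{eq:mean}, this proves (a).
The exceptional set has $\nu_B$-measure at most $e^{-L}\leq e^{-L/4}Q(u)$, so (b) follows by integration.
\end{proof}

\section{Centrality determines the clique and chromatic exponents}
\label{sec:exp}

We first relate cliques to sets with few non-edges.
Fix a symmetric relation on $\R^d$, called \emph{conflict}. Unless stated otherwise, two points conflict when they are not linked.
For a probability measure $\psi$, let $e(\psi)$ be the probability that two independent samples conflict.
Let $\rho_M(\psi)$ be the probability that there is no conflict among $M$ independent samples.
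Part (b) below is the container argument of Kleitman and Winston \cite{KW}, written for measures.

\begin{proposition}\label{prop:cont}
Let $0<q\leq1/2$ and $0<v<1$.
\begin{enumerate}
\item[(a)] Among $2M$ samples of $\psi$ there are $M$ without conflicts, with probability at least $1-2Me(\psi)$. If $e(\psi)\leq1/(4M)$, then $\rho_M(\psi)\geq4^{-M}/2$.
\item[(b)] If $e(\psi_A)\geq2q$ whenever $\psi(A)\geq v/2$, then $\rho_M(\psi)\leq2^Mv^{M-\ell}$, where $\ell=\lceil q^{-1}\log(1/v)\rceil$.
\item[(c)] Let $N\geq256$, and suppose that $e(\nu_A)\geq2q$ for all $A\subset B$ with $\nu(A)\geq N^{-5}$. Then the largest conflict-free set of nodes in $B$ has expected size at most $Cq^{-1}\log(2+qN\nu(B))$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(a)} The expected number of conflicts is at most $2M^2e(\psi)$. If there are at most $M$, delete one point from each.
The second claim follows from $\binom{2M}{M}\rho_M(\psi)\geq1/2$.

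\textbf{(b)} Let $\mathcal C_x$ be the set of points in conflict with $x$.
When $\psi(A)>v$, put $H(A)=\{x\in A:\psi_A(\mathcal C_x)\geq q\}$.
The set $A'=A\setminus H(A)$ has $\psi(A')\leq\psi(A)/2$, since otherwise $\psi(A')\geq v/2$ and $e(\psi_{A'})<2q$.

Given conflict-free points $x_1,\dots,x_M$, start from $A=\R^d$ and $S=\emptyset$, and repeat the following step while $\psi(A)>v$.
If $x_i\in H(A)$ for some $i\notin S$, add the least such $i$ to $S$ and replace $A$ by $A\setminus\mathcal C_{x_i}$.
Otherwise replace $A$ by $A\setminus H(A)$.

The points with $i\notin S$ always remain in $A$.
Each step multiplies $\psi(A)$ by at most $1-q$, so $|S|\leq\ell$ at the end.
Running the procedure on $(x_i)_{i\in S}$ alone produces the same final set $A$.
There are at most $2^M$ choices of $S$, and for each of them the other points all fall in this set with probability at most $v^{M-\ell}$.

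\textbf{(c)} The claim is trivial if $\nu(B)\leq N^{-2}$. Otherwise condition on the number $n$ of nodes in $B$.
For $Cq^{-1}\log(2+qn)\leq M\leq n$, apply (b) with $\psi=\nu_B$ and $v=(M/(11n))^2$.
Its hypothesis holds because $\nu(B)v/2\geq N^{-5}$, and $\ell\leq M/2$ if $C$ is large.
Hence a conflict-free $M$-set exists with probability at most $(en/M)^M2^Mv^{M/2}\leq2^{-M}$.
Sum over $M$, and apply Jensen's inequality in $n$.
\end{proof}

\begin{theorem}\label{thm:exp}
Consider the product ensemble with $d\gg\log N$, or the correlated ensemble with $D\gg\log^6N$. Let the radius be arbitrary and put $n(z)=N\nu\{W\geq z\}$. Then
\begin{align}
\omega&=N^{o(1)}\,\omega_*,&\omega_*&=\max\Big\{1,\ \sup_{z\geq0}\min\big(n(z),e^{z^2/2}\big)\Big\},\\
\chi&=N^{o(1)}\,\chi_*,&\chi_*&=\max\Big\{1,\ \sup_{z\geq0}n(-z)e^{-z^2/2}\Big\}.
\end{align}
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:clt} with $L=5\log N$.
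Put $z_*=\sqrt{2\log N}$. Since $n(\cdot)\leq N$, both suprema may be restricted to $z\leq z_*$, where $Q(z)=N^{o(1)}e^{-z^2/2}$.
Fix an integer $k$ and let $z_i=iz_*/k$ for $0\leq i\leq k$. Then $e^{z_{i+1}^2/2}\leq N^{2/k}e^{z_i^2/2}$.
We prove each bound up to a factor $N^{2/k+o(1)}$, which suffices because $k$ is arbitrary.

\emph{Lower bound on $\omega$.}
Suppose that $m=\min(n(z),e^{z^2/2})\geq N^{2/k}$, and let $B=\{W\geq z\}$.
By \eqref{eq:edge}, a non-edge inside $B$ has $Z>z$, so $e(\nu_B)\leq N^{o(1)}/m$.
W.h.p.\ $B$ holds at least $m/2$ nodes. Proposition~\ref{prop:cont}(a) then gives a clique of size $\lfloor mN^{-1/k}\rfloor$ w.h.p.

\emph{Upper bound on $\omega$.}
Inside the layer $\{z_i\leq W<z_{i+1}\}$, every pair with $Z>z_{i+1}$ is a non-edge.
By Theorem~\ref{thm:clt}(b) and Proposition~\ref{prop:cont}(c), the expected clique number of the layer is at most $N^{o(1)}e^{z_{i+1}^2/2}$.
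It is also at most $n(z_i)$, hence at most $N^{2/k+o(1)}\omega_*$.
In the same way $\{W<0\}$ contributes $N^{o(1)}$, while $\{W\geq z_*\}$ contributes at most $n(z_*)\leq\omega_*$.
Add these bounds and apply Markov's inequality.

\emph{Lower bound on $\chi$.}
Suppose that $n(-z)e^{-z^2/2}\geq N^{2/k}$, and let $B=\{W\geq-z\}$.
Inside $B$, every pair with $-Z>z$ is an edge.
Proposition~\ref{prop:cont}(c), with edges as conflicts, shows that w.h.p.\ all independent sets in $B$ have size at most $N^{o(1)}e^{z^2/2}$.
On the other hand, $B$ holds at least $n(-z)/2$ nodes w.h.p.

\emph{Upper bound on $\chi$.}
We give each layer its own colours.
An edge inside $B=\{-z_{i+1}\leq W<-z_i\}$ has $-Z>z_i$.
If $\nu(B)<N^{-2}$, the layer is empty w.h.p.
Otherwise, w.h.p.\ no node lies in the exceptional set of Theorem~\ref{thm:clt}(a) for $B$ and $z_i$.
Given the position of a non-exceptional node of $B$, its degree inside $B$ is binomial with mean at most
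\[
N^{o(1)}n(-z_{i+1})e^{-z_i^2/2}\leq N^{2/k+o(1)}\chi_*.
\]
By the Chernoff bound and greedy colouring, $N^{2/k+o(1)}\chi_*$ colours suffice for the layer.
The same argument colours $\{W<-z_*\}$ with $N^{o(1)}$ colours.
Finally, the expected number of nodes in $\{W\geq0\}$ is $n(0)\leq\chi_*$.
\end{proof}

When $W$ has Gaussian tails, the distribution and the distance enter the exponents through a single number, $b=\Var W$.

\begin{corollary}\label{cor:exp}
Consider either the product ensemble with $\beta>0$, $d\gg\log N$ and $b=4\beta/\sigma^2$, or a Gaussian measure with $p=2$, $D\gg\log^6N$ and $b=2$.
Suppose that $\rho_2=N^{-a+o(1)}$ for a fixed $a\geq0$, and that $\limsup\rho_2<1$.
Put $t_0=\sqrt{a(1+b/2)}$. If $t_0^2<b$, let $\zeta$ be the positive root of
\begin{equation}\label{eq:zeta}
\zeta^2+(\zeta+t_0)^2/b=1,
\end{equation}
and otherwise let $\zeta=0$. Then
\begin{equation}
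\omega=N^{\zeta^2+o(1)},\qquad\chi=N^{(1-t_0^2/(1+b))_++o(1)}.
\end{equation}
In particular, $\omega=N^{b/(1+b)+o(1)}$ at any constant edge density in $(0,1)$.
\end{corollary}

\begin{proof}
Let $X,Y\sim\nu$ be independent and put $t=-\E W(X)$.
The variable $W(X)$ has variance $b$, and $Z(X,Y)-\frac12(W(X)+W(Y))$ has mean $t$ and variance $1+b/2$.
After standardization, Lemma~\ref{lem:cum} applies to both with $\gamma=0$.
In the product case $\Delta=c\sqrt d$. In the Gaussian case $\Delta=c\sqrt D$, because $|X|^2$ and $|X-Y|^2/2$ have cumulants $2^{j-1}(j-1)!\tr\Sigma^j$.

As $\rho_2$ is monotone in $t$, the hypotheses give $t=(t_0+o(1))z_*$.
Hence $n(yz_*)=N^{1-(y+t_0)_+^2/b+o(1)}$, uniformly for $|y|\leq1$.
By Theorem~\ref{thm:exp}, the two exponents are the positive parts of
\[
\max_{0\leq y\leq1}\min\big\{1-(y+t_0)^2/b,\ y^2\big\}\qquad\text{and}\qquad\max_{0\leq y\leq1}\big\{1-(t_0-y)_+^2/b-y^2\big\}.
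\]
When these maxima are positive, they are attained at $y=\zeta$ and $y=t_0/(1+b)$ respectively.
\end{proof}

For the cube, $\beta=1/180$ for both $p=1$ and $p=2$, while $\sigma^2=2/45$ and $1/36$ respectively. We obtain the following exponents.
\begin{center}
\begin{tabular}{lccc}
\hline
&$b$&$\omega$ at edge density $1/2$&$\chi$ at constant average degree\\
\hline
cube, $p=1$&$1/2$&$1/3$&$1/6$\\
cube, $p=2$&$4/5$&$4/9$&$2/9$\\
Gaussian, $p=2$&$2$&$2/3$&$1/3$\\
\hline
\end{tabular}
\end{center}
For Erd\H{o}s--R\'enyi graphs both exponents are zero.

The same tools give the observable of \cite{EAGR} for cliques of any size subexponential in $d$.

\begin{corollary}\label{cor:rho}
In the product ensemble, let $\beta>0$, let $b=4\beta/\sigma^2$, and let $\rho_2$ stay bounded away from $0$ and $1$. If $M\to\infty$ and $\log M\ll d$, then
\begin{equation}
\log\rho_M=-(1/b+o(1))\,M\log M.
\end{equation}
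\end{corollary}

\begin{proof}
Fix $\delta\in(0,1)$, put $z_\pm=(1\pm\delta)\sqrt{2\log M}$, and use Theorem~\ref{thm:clt} with $L=(8+5/b)\log M$.
Here $\E W=O(1)$, so Lemma~\ref{lem:cum} gives $\nu\{W\geq z_\pm\}=M^{-(1\pm\delta)^2/b+o(1)}$.

For $B=\{W\geq z_+\}$ we have $e(\nu_B)\leq1/(4M)$, whence $\rho_M\geq\nu(B)^M4^{-M}/2$.
Conversely, let $v=4\nu\{W\geq z_-\}$.
A set $A$ with $\nu(A)\geq v/2$ has at least half of its mass in $\{W<z_-\}$, so $e(\nu_A)\geq M^{-(1-\delta)^2+o(1)}$.
Proposition~\ref{prop:cont}(b) therefore applies with $\ell=o(M)$. Now let $\delta\to0$.
\end{proof}

Letting $d\to\infty$ first shows that the Gaussian integral of \cite{EAGR} has the same asymptotics.
It thus predicts $\log\rho_M$ correctly to leading order whenever $\log M\ll d$.
The Erd\H{o}s--R\'enyi value of $\log\rho_M$ is of order $-M^2$.

Theorem~\ref{thm:exp} also applies when the law of $W$ is not known explicitly.
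Combined with the sharp thin-shell inequality of Chen and Klartag \cite{CK}, it yields an extremal result.

\begin{theorem}\label{thm:89}
Let $p=2$, $d\geq\log^7N$ and $\limsup\rho_2<1$. For any sequence of isotropic log-concave measures $\nu$,
\[
\omega\leq N^{8/9+o(1)}.
\]
Equality holds for independent centred exponential coordinates, provided that also $\liminf\rho_2>0$.
\end{theorem}

\begin{proof}
We have $D\geq cd/\log^2d\gg\log^6N$, so Theorem~\ref{thm:exp} applies.
Write $W=R-t$, where $R(x)=(d-|x|^2)/\sqrt d$ and $t$ is a constant.
By \cite{CK}, $\Var R\leq8$. Chebyshev's inequality and \eqref{eq:edge} then give $t\geq-C$, and also $t\leq C$ if $\liminf\rho_2>0$.
In Appendix~\ref{app:tail} we show that
\begin{equation}\label{eq:tail}
\nu\{R\geq y\}\leq e^{-(1-o(1))y^2/16}\qquad\text{uniformly for }0\leq y\leq8\sqrt{\log N}.
\end{equation}
Thus $n(z)\leq N^{1+o(1)}e^{-z^2/16}$ for $0\leq z\leq z_*$, and
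\[
\min\big(n(z),e^{z^2/2}\big)\leq n(z)^{8/9}e^{z^2/18}\leq N^{8/9+o(1)}.
\]

For exponential coordinates, $\sqrt d\,R$ is a sum of $d$ centred i.i.d.\ terms of variance $8$.
Let $1\ll y\ll\sqrt d$ and fix $h>0$. Split the sum into $\lceil y^2/h^2\rceil+1$ nearly equal blocks, and require each block to contribute an equal share of $y\sqrt d$.
The central limit theorem gives $\log\nu\{R\geq y\}\geq(1+o(1))(y/h)^2\log Q(h/\sqrt8)$.
Letting $h\to\infty$ shows that \eqref{eq:tail} is sharp for this measure.
Taking $z^2=\frac{16}{9}\log N$ gives $\omega_*\geq N^{8/9-o(1)}$.
\end{proof}

\section{The largest clique obeys a law of large numbers}
\label{sec:lln}

In slightly higher dimension the factor $N^{o(1)}$ can be removed.
Almost all of the largest clique lies in a thin window of centralities, where the non-edges form a graph of bounded average degree.

\begin{theorem}\label{thm:lln}
Consider the product ensemble under the hypotheses of Corollary~\ref{cor:exp}, with $\zeta>0$ and $d\gg\log^5N$.
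Let $t=-\E W$, and define $z$ and $m$ by
\begin{equation}\label{eq:m}
m=N\,Q\Big(\frac{z+t}{\sqrt b}\Big)=\frac1{Q(z)}.
\end{equation}
Then $\omega/m$ converges in probability to a constant in $(0,\infty)$ that depends only on $a$ and $b$.
In particular, if $\rho_2=1/2$ there is a constant $c_b\in(0,\infty)$ such that
\begin{equation}\label{eq:sharp}
\omega=(c_b+o(1))\,N^{\theta}(\log N)^{1/2-\theta},\qquad\theta=\frac b{1+b}.
\end{equation}
\end{theorem}

For the Euclidean cube, \eqref{eq:sharp} reads $\omega\sim cN^{4/9}(\log N)^{1/18}$.

We use the following case of a theorem of Salez \cite[Theorem 1 and the subsequent remarks]{Salez}, which builds on \cite{BGT}.
Give the vertices of a graph weights $w_j$ from a fixed finite set of positive numbers, the $i$-th value being used $(\gamma_i+o(1))m$ times as $m\to\infty$.
Include the edges independently, with probabilities $w_jw_k/(m+w_jw_k)$.
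Then the independence number divided by $m$ converges in probability to a constant, which depends only on the weights and the $\gamma_i$.

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
By monotonicity \eqref{eq:m} has a unique solution, and $z\sim\zeta\sqrt{2\log N}$ by \eqref{eq:zeta}.
Choose integers $g\to\infty$ so slowly that $L=(g+5)\log N$ satisfies $L^5\ll d$.
Then Theorem~\ref{thm:clt} holds with $\varepsilon=o(1)$.
By Lemma~\ref{lem:cum}, $\nu\{W\geq w\}\sim Q((w+t)/\sqrt b)$ uniformly for $|w|\leq2z$.

Define the \emph{height} of a point by $h(x)=z(W(x)-z)$, and put $\varphi=(\zeta+t_0)/(b\zeta)$. For fixed $y$,
\begin{equation}\label{eq:local}
N\nu\{h\geq y\}\sim me^{-\varphi y},\qquad Q(z+y/z)\sim e^{-y}/m.
\end{equation}
Two points $x,x'$ are not linked exactly when $Z(x,x')>z+(h(x)+h(x'))/(2z)$.
Fix an integer $T\geq1$.

\emph{Step 1: nodes outside the window $\{-T\leq h<T\}$.}
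The expected number of nodes with $h\geq T$ is $(e^{-\varphi T}+o(1))m$.
For the low nodes, let $j_*=\lfloor z^2/2\rfloor$. For $T\leq j\leq j_*$, the bounds on $(\log Q)'$ give
\[
Q(z-j/z)\geq e^{j/2}/m,\qquad N\nu\{h\geq-j-1\}\leq me^{Cj}.
\]
Apply Proposition~\ref{prop:cont}(c), with $q=e^{j/2}/(4m)$, to the layer $\{-j-1\leq h<-j\}$.
Its expected clique number is at most $Cmje^{-j/2}$.
For the remaining set $\{h<-j_*\}$ the same bound gives $Cme^{-j_*/2}\log N=o(m)$.
Hence $\omega$ exceeds the clique number of the window by at most
\[
\big(e^{-\varphi T}+CTe^{-T/2}+o(1)\big)m
\]
in expectation.

\emph{Step 2: discretizing the window.}
Cut the window into slabs $\{y\leq h<y+\delta\}$, where $1/\delta$ is a fixed integer.
By \eqref{eq:local}, w.h.p.\ each slab holds $(e^{-\varphi y}-e^{-\varphi(y+\delta)}+o(1))m$ nodes.
Condition on such an assignment of nodes to slabs, and relabel the nodes in the window as $x_1,\dots,x_n$.
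They are independent, and $x_k$ has the law of $\nu$ conditioned on a slab $I_k$ of measure at least $1/N$.

Let $y_k$ be the lower end of $I_k$, and put
\[
w_k=e^{-y_k/2},\qquad u_{jk}=z+\frac{y_j+y_k}{2z},\qquad q_{jk}=\frac{w_jw_k}{m+w_jw_k}.
\]
Then $Q(u_{jk})\sim q_{jk}$. Let $H$ be the graph of the pairs with $Z(x_j,x_k)>u_{jk}$.
It contains all the non-edges of the window, and its other pairs satisfy $u_{jk}<Z\leq u_{jk}+\delta/z$.
By Theorem~\ref{thm:clt}(b), the expected number of these other pairs is at most $(C_T\delta+o(1))m$.

\emph{Step 3: making the edges of $H$ independent.}
We expose one node at a time, as in \cite{LMSY}.
For $k=1,\dots,n$, reveal the indicators $H_{1k},\dots,H_{k-1,k}$ in order, and then reveal $x_k$.
Given everything revealed before it, the probability that $H_{jk}=1$ is
\[
P_{jk}=\nu_A\{x:Z(x,x_j)>u_{jk}\}.
\]
Here $A$ is the set of points of $I_k$ that produce the same pattern $(H_{1k},\dots,H_{j-1,k})$ as $x_k$ does.

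The pattern has a bounded expected number of ones, so it has more than $g$ ones with probability $O(1/g)$.
There are at most $N^g$ other patterns. Given $x_1,\dots,x_{j-1}$, each of them with $\nu(A)<e^{-L}$ occurs with probability at most $Ne^{-L}$.
Hence $\nu(A)\geq e^{-L}$ w.h.p.

The set $A$ is a function of $x_1,\dots,x_{j-1},x_k$, so it is independent of $x_j$.
When $\nu(A)\geq e^{-L}$, the point $x_j$ is therefore exceptional for $A$ and $u_{jk}$ with probability at most $Ne^{-2L}$.
By Theorem~\ref{thm:clt}(a), $P_{jk}/q_{jk}\to1$ in probability, and by Theorem~\ref{thm:clt}(b), $\E P_{jk}/q_{jk}\to1$.
Both limits are uniform in $j$ and $k$. Therefore
\[
\E|P_{jk}-q_{jk}|=\E(P_{jk}-q_{jk})+2\E(q_{jk}-P_{jk})_+=o(1/m).
\]

At each step, use fresh randomness to couple $H_{jk}$ maximally with a variable $H^*_{jk}$ whose conditional law is Bernoulli$(q_{jk})$.
The $H^*_{jk}$ are independent, and the graphs $H$ and $H^*$ differ in $o(m)$ edges in expectation.

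\emph{Step 4: the limit.}
Changing one edge changes the independence number by at most one.
Salez's theorem, applied to $H^*$, gives constants $c_{T,\delta}$, depending only on $T$, $\delta$ and $\varphi$, such that
\[
\limsup_{N\to\infty}\E\min\{1,|\omega/m-c_{T,\delta}|\}\leq e^{-\varphi T}+CTe^{-T/2}+C_T\delta.
\]
Let $T\to\infty$, and let $\delta\to0$ fast enough that the right side tends to zero.
The constants $c_{T,\delta}$ then form a Cauchy sequence, and $\omega/m$ converges in probability to its finite limit.

To see that the limit is positive, take $B=\{h\geq0\}$.
It holds at least $m/2$ nodes w.h.p., and $e(\nu_B)\leq2/m$.
Proposition~\ref{prop:cont}(a) gives $\omega\geq\lfloor m/8\rfloor$ with probability at least $1/2-o(1)$.

Finally, if $\rho_2=1/2$ then $t=O(d^{-1/2})$ by the Berry--Esseen theorem, so $tz\to0$.
Inserting $Q(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ into \eqref{eq:m} gives
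\[
e^{z^2/2}\sim\Big(\frac{N\sqrt b}{2\pi z^2}\Big)^{\theta},\qquad m\sim\sqrt{2\pi}\,z\,e^{z^2/2},\qquad z^2\sim2\theta\log N,
\]
and \eqref{eq:sharp} follows.
\end{proof}

\section{A variational law replaces the Gaussian one in logarithmic dimension}
\label{sec:log}

When $N$ is exponential in $d$, the sample contains points whose coordinates follow a law $P$ different from $\tau$.
The largest clique is found by optimizing over $P$.
Write $\KL$ for relative entropy. For $s,\lambda>0$ define
\begin{align}
\mathcal D_\lambda(P)&=\sup\Big\{\int|x-y|^p\,d\pi:\ \pi\text{ has both marginals }P,\ \ \KL(\pi\|P\otimes P)\leq\lambda\Big\},\\
J(s,\lambda)&=\inf\big\{\KL(P\|\tau):\ \mathcal D_\lambda(P)\leq s\big\}.
\end{align}

\begin{theorem}\label{thm:log}
Consider the product ensemble with $p\geq1$, and suppose that $\tau$ has a log-concave density. Let $d\to\infty$ and $r^p/d\to s\in(0,\infty)$.
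\begin{enumerate}
\item[(a)] If $(\log M)/d\to\lambda\in(0,\infty)$, then $-(\log\rho_M)/(Md)\to J(s,\lambda)$.
\item[(b)] If $(\log N)/d\to\Lambda\in(0,\infty)$, then $(\log\omega)/d$ converges in probability to
\[
\lambda_*=\sup\{\lambda>0:\lambda+J(s,\lambda)\leq\Lambda\},\qquad\text{with }\sup\emptyset=0.
\]
\end{enumerate}
\end{theorem}

We first note that the problem defining $J$ is convex.
Identify $P$ with its quantile function $g$ on $(0,1)$, and write $\mathcal K(g)=\KL(P\|\tau)$.
Since $\tau$ is log-concave, $\mathcal K$ is convex in $g$; this is McCann's displacement convexity \cite{McCann}.
It is also lower semicontinuous on $L^2(0,1)$, so Jensen's inequality applies to it.
If $\mathcal K(g)<\infty$, then $P$ has no atoms and
\begin{equation}\label{eq:copula}
\mathcal D_\lambda(P)=\sup\E|g(U)-g(V)|^p,
\end{equation}
where the supremum is over pairs $(U,V)$ of uniform variables with mutual information at most $\lambda$.
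This too is convex in $g$.

Hence $J(\cdot,\lambda)$ is convex. It is finite, as one sees by conditioning $\tau$ on a short interval, and so it is continuous on $(0,\infty)$.
Mixing a coupling with $P\otimes P$ shows that $\mathcal D_\lambda\leq\mathcal D_{\lambda'}\leq(\lambda'/\lambda)\mathcal D_\lambda$ for $\lambda<\lambda'$.
For any $\lambda,\lambda'>0$, the value $J(s,\lambda')$ therefore lies between $J(s,\lambda)$ and $J(s\lambda/\lambda',\lambda)$.
Thus $J$ is jointly continuous.

The main step is an isodiametric inequality for sets in which a small fraction of the pairs may be far apart.
Its proof couples the coordinates one at a time, as in the transportation method of Marton and Talagrand (see \cite{Ledoux}).
Related exponents for pairs of sets, which involve auxiliary random variables, appear in \cite{YAC}. Here convexity removes the need for such variables.

\begin{proposition}\label{prop:iso}
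In the setting of Theorem~\ref{thm:log}, fix $\lambda,\delta>0$ and write $J=J(s,\lambda)$. For all large $d$:
\begin{enumerate}
\item[(a)] every set $A$ with $e(\nu_A)\leq e^{-\lambda d}$ has $\nu(A)<e^{-d(J-\delta)}$;
\item[(b)] there is a probability measure $\psi\leq e^{d(J+\delta)}\nu$ with $e(\psi)\leq e^{-\lambda d}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(a)} Suppose that a counterexample $A$ exists for infinitely many $d$.
Write a sample of $\nu_A$ as $\Gamma(U_1,\dots,U_d)$, where the $U_k$ are independent and uniform and $\Gamma$ is the Knothe--Rosenblatt map.
Thus the $k$-th coordinate is $g_k(U_k)$, where the conditional quantile function $g_k$ depends on $U_1,\dots,U_{k-1}$.
Let $\bar g_d=d^{-1}\sum_k\E g_k$. The chain rule for relative entropy and Jensen's inequality give
\[
\mathcal K(\bar g_d)\leq\frac1d\sum_k\E\mathcal K(g_k)=\frac1d\log\frac1{\nu(A)}\leq J-\delta.
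\]

The functions $\bar g_d$ are monotone and uniformly bounded.
Along a subsequence they converge almost everywhere to some $g$, and $\mathcal K(g)\leq J-\delta$.
By continuity, $\mathcal K(g)<J(s+\eta,\lambda-\eta)$ for some $\eta\in(0,\lambda)$.
So by \eqref{eq:copula} there is a fixed law $\pi$ on $(0,1)^2$, with uniform marginals and mutual information at most $\lambda-\eta$, such that $\E_\pi|g(U)-g(V)|^p>s+\eta$.

Draw $(U_k,V_k)_{k\leq d}$ independently from $\pi$, and set $X=\Gamma(U_1,\dots,U_d)$ and $Y=\Gamma(V_1,\dots,V_d)$.
The two quantile functions used at step $k$ are independent of $(U_k,V_k)$, and both have mean $\E g_k$.
By convexity of $|\cdot|^p$, for large $d$ in the subsequence,
\[
\frac1d\,\E\|X-Y\|_p^p\geq\E_\pi|\bar g_d(U)-\bar g_d(V)|^p>s+\eta.
\]
Since $\|X-Y\|_p^p\leq Cd$, the event $\|X-Y\|_p>r$ has probability at least some $c>0$.

By the law of large numbers, the Lebesgue density of $\pi^{\otimes d}$ at the sampled point is w.h.p.\ at most $e^{d(\lambda-\eta/2)}$.
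So when all the $U_k$ and $V_k$ are independent, the same event has probability at least $\frac c2e^{-d(\lambda-\eta/2)}$.
That probability is $e(\nu_A)$, a contradiction.

\textbf{(b)} By continuity, choose $\eta>0$ and $P$ with $\mathcal D_{\lambda+\eta}(P)\leq s-2\eta$ and $\KL(P\|\tau)\leq J+\delta/3$.
Every coupling $\pi$ of $P$ with itself that has $\int|x-y|^pd\pi\geq s-\eta$ satisfies $\KL(\pi\|P\otimes P)>\lambda+\eta$.
By compactness and lower semicontinuity, there is a closed weak neighbourhood $\mathcal U$ of $P$ such that the bound $\KL(\pi\|P\otimes P)\geq\lambda+\eta/2$ persists when the marginals are only required to lie in $\mathcal U$.

Let $\psi$ be $P^{\otimes d}$ conditioned on two events: the empirical law of the coordinates lies in $\mathcal U$, and $dP^{\otimes d}/d\nu\leq e^{d(J+2\delta/3)}$.
Both hold w.h.p., so $\psi\leq e^{d(J+\delta)}\nu$.
Sanov's upper bound \cite{DZ}, applied to the empirical law of the pairs of coordinates, gives $e(\psi)\leq e^{-d(\lambda+\eta/2-o(1))}$.
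\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
\textbf{(a)} Proposition~\ref{prop:iso}(b) at $\lambda+\delta$ and Proposition~\ref{prop:cont}(a) give
\[
\rho_M\geq\tfrac12\,4^{-M}e^{-Md(J(s,\lambda+\delta)+\delta)}.
\]
For the upper bound we may assume that $J(s,\lambda)>0$ and that $\delta$ is small.
By Proposition~\ref{prop:iso}(a) at $\lambda-\delta$, we can apply Proposition~\ref{prop:cont}(b) with $v=2e^{-d(J(s,\lambda-\delta)-\delta)}$ and $q=\frac12e^{-d(\lambda-\delta)}$.
Then $\ell=o(M)$, so $\rho_M\leq2^Mv^{M-o(M)}$. Let $\delta\to0$ in both bounds.

\textbf{(b)} The function $\lambda+J(s,\lambda)$ is strictly increasing in $\lambda$.
If $\lambda>\lambda_*$ and $M=\lceil e^{\lambda d}\rceil$, then by (a)
\[
\Pr(\omega\geq M)\leq\binom NM\rho_M\leq e^{Md(\Lambda-\lambda-J(s,\lambda)+o(1))}\to0.
\]
If $0<\lambda<\lambda_*$, choose a small $\delta>0$ with $\lambda+J(s,\lambda)+\delta<\Lambda$, and take $\psi$ from Proposition~\ref{prop:iso}(b).
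Keep each node $x$ with probability $e^{-d(J(s,\lambda)+\delta)}\frac{d\psi}{d\nu}(x)$.
The kept nodes are independent samples of $\psi$, and w.h.p.\ there are at least $e^{\lambda d}$ of them.
By Proposition~\ref{prop:cont}(a), they contain a clique of size $\lfloor e^{(\lambda-\delta)d}\rfloor$ w.h.p.
\end{proof}

Conditioning $\tau$ on an interval of length $s^{1/p}$ shows that $J(s,\lambda)$ is bounded in $\lambda$.
At constant edge density we have $s=\mu$, and extrapolating Corollary~\ref{cor:rho} would instead give the unbounded value $\lambda/b$.
Likewise, the clique exponent $\lambda_*/\Lambda$ tends to $1$ as $\Lambda\to\infty$.
So Corollaries~\ref{cor:exp} and~\ref{cor:rho} do not extend to the whole regime where $d$ is proportional to $\log N$ or $\log M$.

\section{Discussion}

For the Euclidean cube at edge density $1/2$, the clique exponent is now known in each range of the dimension.
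If $d\ll\log N$, a subcube of diameter $r$ already holds $N^{1-o(1)}$ nodes.
If $d$ is proportional to $\log N$, the exponent is given by Theorem~\ref{thm:log}.
If $d\gg\log N$ it equals $4/9$, however large $d$ becomes.

This matters for the choice of a null model, which motivated \cite{EAGR}.
At the median distance, independent uniform coordinates already produce about $N^{4/9}$ mutually close points.
A comparison with the Erd\H{o}s--R\'enyi value $2\log_2N$ would report them as a cluster.
Under its hypotheses, Theorem~\ref{thm:exp} gives the correct exponent from the law of the centrality alone.
For the Euclidean distance, this is just the law of the distance to the mean.

Several questions remain open.
The constant in Theorem~\ref{thm:lln} is a limit of independence ratios of sparse random graphs, and we have no closed form for it.
We do not claim that the powers $5$, $6$ and $7$ of $\log N$ in our hypotheses are optimal.
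The proof of Theorem~\ref{thm:log} needs both $p\geq1$ and the log-concavity of $\tau$, and we do not know the exponent without them.

\appendix

\section{Proof of Lemma~\ref{lem:two} for correlated coordinates}
\label{app:cum}

Approximate normality of $\langle X,Y\rangle$ was related to the Poincar\'e constant in \cite{JLV}. We need it far into the tails.
Rescale so that $C_P=1$. Then $\Sigma\preceq I$, and $S:=(\tr\Sigma^2)^{1/2}=\sqrt D\gg L^3$.
Let $X,Y\sim\nu$ be independent.

The Poincar\'e inequality implies $\nu\{|g-\E g|>u\}\leq Ce^{-cu}$ for every $1$-Lipschitz function $g$ \cite{Ledoux}.
Hence $B$ and $B'$ contain points with $|y-y'|\leq CL$.
Applying the same bound to $\langle X,y-y'\rangle$ proves (a), with $\eta=CL^2/S$.

For (b), let $\kappa_j$ and $m_j$ be the cumulant and moment tensors of $X$.
Let $\|\cdot\|$ be the Hilbert--Schmidt norm, and let $T_a$ be the slice of a tensor $T$ with first index $a$.
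We work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_a$.

\emph{Cumulant tensors.}
We use the known device of iterating the Poincar\'e inequality along Appell polynomials.
These are the symmetric tensors $H_j(x)$ defined, for $\xi$ near $0$, by
\[
\frac{e^{\langle\xi,x\rangle}}{\E e^{\langle\xi,X\rangle}}=\sum_{j\geq0}\frac{\langle H_j(x),\xi^{\otimes j}\rangle}{j!}.
\]
Comparing coefficients gives $H_1(x)=x$ and, for $j\geq1$ and symmetric $T$,
\[
\E H_j(X)=0,\qquad\E[X^aH_j(X)]=(\kappa_{j+1})_a,\qquad\partial_a\langle T,H_j\rangle=j\langle T_a,H_{j-1}\rangle.
\]
Applying the Poincar\'e inequality $j-1$ times, we get
\[
\E\langle T,H_j(X)\rangle^2\leq(j!)^2\sum_{a_1,\dots,a_j}\lambda_{a_j}T_{a_1\dots a_j}^2.
\]
Fix $a$. Let $T$ be obtained from $(\kappa_{j+1})_a$ by keeping only the entries all of whose indices have eigenvalue at most $\lambda_a$.
By Cauchy--Schwarz,
\[
\|T\|^2=\E\big[X^a\langle T,H_j(X)\rangle\big]\leq j!\,\lambda_a\|T\|.
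\]
In every entry of the symmetric tensor $\kappa_{j+1}$, one of the $j+1$ indices has the largest eigenvalue.
Hence $\|\kappa_{j+1}\|^2\leq(j+1)(j!)^2\sum_a\lambda_a^2$, and so
\begin{equation}\label{eq:kappa}
\|\kappa_j\|\leq j!\,S\qquad(j\geq2).
\end{equation}

\emph{Polynomials of $Y$.}
The tensor $m_j$ is a sum of tensor products of cumulants, over the partitions of $\{1,\dots,j\}$ without singletons.
Such a partition has at most $j/2$ blocks.
Summed over all partitions, the product of the factorials of the block sizes equals $\sum_k\frac{j!}{k!}\binom{j-1}{k-1}\leq2^jj!$.
Thus $\|m_j\|\leq2^jj!\,S^{j/2}$.

Let $b_j$ be the least constant such that $\|\langle T,Y^{\otimes j}\rangle\|_{L^2}\leq b_j\|T\|$ for all symmetric $T$.
Separating the mean and applying the Poincar\'e inequality gives $b_j\leq\|m_j\|+jb_{j-1}$, with $b_0=1$.
Therefore
\begin{equation}\label{eq:bj}
b_j\leq2^{j+1}j!\,S^{j/2}.
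\end{equation}

\emph{The set $\mathcal G$.}
The $j$-th cumulant of $Z(X,y)$ is $(-S)^{-j}\langle\kappa_j,y^{\otimes j}\rangle$.
By \eqref{eq:kappa}, \eqref{eq:bj} and Chebyshev's inequality, its absolute value is at most $2\cdot4^j(j!)^2S^{1-j/2}$ for all $j\geq3$, unless $y$ lies in a set of measure at most $\sum_{j\geq3}4^{-j}<1/4$.

The variance of $Z(X,y)$ is $\langle\Sigma y,y\rangle/S^2$.
As a function of $y\sim\nu$, it has mean $1$ and variance at most $4\tr(\Sigma^3)/S^4\leq4/S^2$.
So it is within $4/S$ of $1$ outside a set of measure $1/4$.

Let $\mathcal G$ be the complement of these two sets.
For $y\in\mathcal G$, Lemma~\ref{lem:cum} applies with $\gamma=1$ and $\Delta=c\sqrt S$, so $\Delta_*$ is of order $D^{1/12}\gg\sqrt L$.
This proves (b), with $\varepsilon_0=CL^{3/2}D^{-1/12}=o(L)$.\qed

\section{Proof of the tail bound \eqref{eq:tail}}
\label{app:tail}

We apply the thin-shell inequality to Gaussian tilts of $\nu$, an approach used for small-ball estimates in \cite{BM}.
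We need two known facts.

First, if $Y$ is isotropic and log-concave and $T$ is a symmetric matrix, then by \cite{CK} and \cite{Klartag} respectively,
\begin{equation}\label{eq:shell}
\Var|Y|^2\leq8d,\qquad\Var\langle TY,Y\rangle\leq C\|T\|^2\log d.
\end{equation}
Second, if $\psi$ is log-concave and $g\neq0$ is a polynomial of degree at most two, then by \cite{CW},
\begin{equation}\label{eq:cw}
\psi\{|g|\geq c\|g\|_{L^2(\psi)}\}\geq\tfrac12,\qquad\psi\{|g|\geq u\|g\|_{L^2(\psi)}\}\leq Ce^{-c\sqrt u}.
\end{equation}

For $\lambda\geq0$, let $\Psi(\lambda)=\log\int e^{\lambda R}d\nu$ and $\nu_\lambda=e^{\lambda R-\Psi(\lambda)}\nu$.
The measure $\nu_\lambda$ is log-concave.
The function $\Psi''(\lambda)=\Var_{\nu_\lambda}R$ is continuous, and we have $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)\leq8$.

Suppose that $\lambda\leq\sqrt{\log N}$ and that $\Psi''\leq9$ on $[0,\lambda]$. Then
\[
\KL(\nu_\lambda\|\nu)=\int_0^\lambda u\Psi''(u)\,du\leq5\log N.
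\]
Since $\nu_\lambda(E)\log(1/\nu(E))\leq\KL(\nu_\lambda\|\nu)+\log2$, every event with $\nu_\lambda(E)\geq1/2$ has $\nu(E)\geq N^{-11}$.
Applying the first bound of \eqref{eq:cw} to $\nu_\lambda$ and the second to $\nu$ gives
\[
\|g\|_{L^2(\nu_\lambda)}\leq C\log^2N\,\|g\|_{L^2(\nu)}.
\]

Let $\bar x$ and $\Sigma_\lambda$ be the mean and covariance of $\nu_\lambda$.
Taking $g(x)=\langle Tx,x\rangle-\tr T$ and using \eqref{eq:shell}, we obtain
\[
\|\Sigma_\lambda+\bar x\bar x^{\top}-I\|\leq C\log^2N\sqrt{\log d}.
\]
Consequently $|\bar x|^2$, $\|\Sigma_\lambda\|_{\rm op}$ and $\|\Sigma_\lambda-I\|$ obey bounds of the same order.
Write a sample of $\nu_\lambda$ as $X=\bar x+\Sigma_\lambda^{1/2}Y$, with $Y$ isotropic and log-concave. Then
\[
|X|^2=|Y|^2+\langle(\Sigma_\lambda-I)Y,Y\rangle+2\langle\Sigma_\lambda^{1/2}\bar x,Y\rangle+|\bar x|^2.
\]
By \eqref{eq:shell}, the standard deviation of $|X|^2$ is at most $\sqrt{8d}+C\log^2N\log d$.
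Since $d\geq\log^7N$, this gives $\Psi''(\lambda)\leq8+o(1)$, uniformly in $\lambda$.

By continuity, $\Psi''$ never reaches $9$ on $[0,\sqrt{\log N}]$, and so the last bound holds on the whole interval.
There we have $\Psi(\lambda)\leq(4+o(1))\lambda^2$. The Chernoff bound with $\lambda=y/8$ gives \eqref{eq:tail}.\qed

\end{document}
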